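\documentclass[11pt,letterpaper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theoremst}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\LL}{\mathrm{L}}
\newcommand{\DD}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\diam}{diam}
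\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\Var}{V}

\begin{document}

\title[Lipschitz stability outside small sets]{Lipschitz stability of optimal transport maps outside small sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be a log-concave probability density, bounded between two positive constants on a convex body of $\R^d$, and let $T_\mu$ be the quadratic optimal transport map from $\rho$ to $\mu$. For targets in a fixed compact set, $\mu\mapsto T_\mu$ is known to be $\frac13$-H\"older from $\Wass_2$ to $\LL^2(\rho)$, and in general no better. We prove that when $\mu$ is absolutely continuous, the loss is confined to a small set. Outside a set of arbitrarily small measure that does not depend on $\nu$, the $\LL^2$ distance between $T_\mu$ and $T_\nu$ is at most a constant times $\Wass_2(\mu,\nu)$, for every $\nu$. If $\mu$ has bounded density and bounded support, then $\abs{T_\mu-T_\nu}$ exceeds $\lambda\Wass_2(\mu,\nu)$ only on a set of measure $O(\lambda^{-2/3})$, and this exponent is optimal for $d\geq2$. No regularity of $T_\mu$ is assumed. When $\rho$ is uniform and $\mu$ lies between two positive constants on a convex body, we find the optimal exponent of the corresponding interior estimate as a function of the ratio of these constants.
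\end{abstract}

\maketitle

\section{Introduction}

Let $\Prob_2(\R^d)$ denote the probability measures on $\R^d$ with finite second moment, equipped with the Wasserstein distance
$$\Wass_2(\mu,\nu)=\min\big\{(\mathbb E\abs{Y_0-Y_1}^2)^{1/2}\ :\ Y_0\sim\mu,\ Y_1\sim\nu\big\}.$$
By Brenier's theorem \cite{Brenier}, an absolutely continuous measure is sent optimally onto any target by the gradient of a convex function. This article is about the size of the change in this map when the target is moved.

\begin{definition}[Source, potentials and maps]\label{def:setting}
Throughout, $\X\subset\R^d$ is a convex body and $\rho$ is a log-concave probability density on $\X$ with $0<m_\rho\leq\rho\leq M_\rho$. The main example is the uniform density. For $\mu\in\Prob_2(\R^d)$, the \emph{Brenier map} $T_\mu=\nabla\phi_\mu$ is the optimal map from $\rho$ to $\mu$. The \emph{potential} $\phi_\mu$ is convex, lower semi-continuous, equal to $+\infty$ outside $\X$, and has zero mean against $\rho$. At a point $x\in\inte\X$ where it is differentiable, we set
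$$D_\mu(x,h)=\phi_\mu(x+h)-\phi_\mu(x)-T_\mu(x)\cdot h\in[0,+\infty].$$
\end{definition}

\subsection*{Linearized optimal transport}
The linearized optimal transport method \cite{LOT} represents a measure $\mu$ by the function $T_\mu\in\LL^2(\rho,\R^d)$. One always has $\Wass_2(\mu,\nu)\leq\nr{T_\mu-T_\nu}_{\LL^2(\rho)}$, and the method is faithful to the extent that a reverse inequality holds. Such an inequality also gives the error made on a transport map when its target is discretized or sampled. For both purposes one would like a \emph{linear} bound in $\Wass_2(\mu,\nu)$. One would also like it to apply to targets whose support has holes or several components, for which $T_\mu$ may be discontinuous.

\subsection*{Existing results}
The known estimates meet one of these two requirements at a time. For arbitrary targets in a compact set, Berman \cite{Berman} proved a H\"older bound whose exponent depends on the dimension. Delalande and M\'erigot \cite{DM} obtained the exponent $\frac16$ in all dimensions from the Brascamp--Lieb inequality, and Letrouit and M\'erigot \cite{LMe} extended it to many other sources by gluing local estimates. These results hold for $\Wass_1$ and do not need log-concavity. The optimal exponent for $\Wass_2$ was found in \cite{OpenAI} for uniform sources. We quote it from \cite[Theorem 1.4 and Corollary 1.5]{LM}; see \cite{Ruan,WW} for log-concave sources with unbounded support.

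\begin{theoremst}[OpenAI; Letrouit, Manole]
For all $\mu,\nu\in\Prob_2(\R^d)$,
\begin{equation}\label{eq:LM}
\nr{\phi_\mu-\phi_\nu}_{\LL^2(\rho)}\leq2\diam(\X)\Wass_2(\mu,\nu).
\end{equation}
If $\mu,\nu$ are supported in a compact set $\Y$, then $\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq C_{\rho,\Y}\Wass_2(\mu,\nu)^{1/3}$.
\end{theoremst}

The exponent $\frac13$ cannot be improved when $d\geq2$ \cite{OpenAI}. Better exponents are available when $T_\mu$ is regular. If it is Lipschitz, an argument of Ambrosio gives $\frac12$ \cite{Gigli}. If it is bi-Lipschitz, the bound becomes linear \cite{MBNW}; see also \cite{BM,CDK}.

\begin{theoremst}[Manole, Balakrishnan, Niles-Weed, Wasserman]
If $T_\mu$ is the gradient of a function on $\R^d$ whose Hessian lies between $L^{-1}I$ and $LI$, then $\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq L\,\Wass_2(\mu,\nu)$ for every $\nu$.
\end{theoremst}

This hypothesis is global, and a single discontinuity of $T_\mu$ violates it. Without regularity, Loeper \cite{Loeper} bounded the time derivative of the Brenier map along a curve of bounded densities moved by a \emph{bounded} velocity field. That estimate concerns the much stronger distance $\Wass_\infty$.

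\subsection*{Contributions}
We show that the two requirements can be met together. Regularity is needed only at the points where the two maps are compared, and for an absolutely continuous target almost every point is regular enough.

\begin{theoremst}[Theorems \ref{th:L2}, \ref{th:tails} and \ref{th:sharp}]
Let $\rho$ be as in Definition~\ref{def:setting} and let $\mu\in\Prob_2(\R^d)$. In each of the following statements, $\nu\in\Prob_2(\R^d)$ is arbitrary and $C$ does not depend on $\nu$ or $\lambda$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\mu$ is absolutely continuous, then for every $\eps>0$ there is a set $G$, independent of $\nu$, with $\rho(G)\geq1-\eps$ and
$$\Big(\int_G\abs{T_\mu-T_\nu}^2\dd\rho\Big)^{1/2}\leq C\,\Wass_2(\mu,\nu).$$
\item If $\mu$ has a density bounded by $M_\mu$ and is supported in $B(0,R)$, then
$$\rho\big\{\abs{T_\mu-T_\nu}>\lambda\Wass_2(\mu,\nu)\big\}\leq C\lambda^{-2/3}\qquad\text{for all }\lambda>0,$$
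where $C$ depends only on $\rho$, $M_\mu$ and $R$.
\item If $\rho$ is uniform and $\mu$ is a density on a convex body with $0<m_\mu\leq\mu\leq M_\mu$, $m_\mu<M_\mu$, then on each compact subset of $\inte\X$ the exponent $\frac23$ improves to
\begin{equation}\label{eq:qstar}
q_*=\frac{2(\sqrt{M_\mu}+\sqrt{m_\mu})}{3\sqrt{M_\mu}-\sqrt{m_\mu}}\in\Big(\frac23,2\Big),
\end{equation}
with a constant that may depend on $\mu$ and on the compact set.
\end{enumerate}
For $d\geq2$, the exponents $\frac23$ and $q_*$ are optimal.
\end{theoremst}

Statements (ii) and (iii) come from one inequality, Theorem~\ref{th:weak}, which holds for all pairs of targets. The same inequality gives back the $\frac13$-H\"older theorem (Remark~\ref{rk:third}).

\begin{remark}[Consequences]
Under the assumptions of (ii), integration in $\lambda$ gives
$$\nr{T_\mu-T_\nu}_{\LL^q(\rho)}\leq C\,\Wass_2(\mu,\nu)\qquad\text{for }0<q<\tfrac23.$$
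The measure $\nu$ may be discrete. If it is obtained by projecting $\mu$ on a grid of step $h$, then every quantile of level less than one of the error $\abs{T_\mu-T_\nu}$ is $O(h)$. If it is an empirical measure of $\mu$, these quantiles converge at least at the rate of $\Wass_2(\mu,\nu)$. In case (iii), and for $\nu$ in a fixed ball, the interior $\LL^2$ distance is bounded by $C\Wass_2(\mu,\nu)^{q_*/2}$. This exponent always exceeds $\frac13$, and it tends to $1$ as $M_\mu/m_\mu\to1$.
\end{remark}

\begin{remark}[Singular targets]
Absolute continuity cannot be removed from (i). Let $\rho$ be uniform on $[-\frac12,\frac12]\times[0,1]$ and let $T_\mu(x)=(0,x_2)$. For $N$ a positive multiple of $\pi$, let $T_\nu$ be the gradient of $\max_s\big(x_1N^{-2}\cos Ns+x_2s-s^2/2\big)$. The maximizer $s(x)$ solves $x_2=s+x_1N^{-1}\sin Ns$. Averaging the Jacobian over $x_1$ shows that it is uniformly distributed on $[0,1]$. Hence $\Wass_2(\mu,\nu)\leq N^{-2}$, whereas $\abs{T_\mu-T_\nu}\geq N^{-1}\abs{x_1\sin Ns}$ is of order $N^{-1}$ at most points.
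\end{remark}

The proofs follow a Wasserstein geodesic from $\mu$ to $\nu$. We first bound the speed of the potential on small sets where it lies close to a strongly convex minorant (\S\ref{sec:local}). The main idea is to use the gap between the potential and this minorant as the weight in a Bochner formula. This controls the contribution of the region where the potential degenerates. A covering by balls then gives (i) (\S\ref{sec:L2}). The sharp exponents require sets adapted to the potential, and a stopping time which keeps the minorant available along the geodesic (\S\ref{sec:weak}). We deduce (ii) and (iii) in \S\ref{sec:tails} and prove their optimality in \S\ref{sec:sharp}.

\section{Local stability of potentials}\label{sec:local}

In \S\S\ref{sec:local}--\ref{sec:tails} we fix $\mu,\nu\in\Prob_2(\R^d)$ and write $W=\Wass_2(\mu,\nu)$. Let $(Y_0,Y_1)$ be an optimal coupling, let $\mu_t$ be the law of $Y_t=(1-t)Y_0+tY_1$, and set
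$$\phi_t=\phi_{\mu_t},\qquad w_t=\phi_t-\phi_0.$$
By \eqref{eq:LM}, the curve $t\mapsto\phi_t$ is Lipschitz in $\LL^2(\X)$. It is therefore the integral of its derivative $\dot\phi_t$, which exists for almost every $t$. By convexity, the curve is also continuous for locally uniform convergence in $\inte\X$. We write $\abs U$ for Lebesgue measure and
$$\Var_U(g)=\min_{c\in\R}\int_U(g-c)^2\dd x.$$

\begin{definition}[Admissible sets]
Let $\chi\leq\phi$ be convex functions on $\X$. An open convex set $U$ with closure in $\inte\X$ is \emph{$\kappa$-admissible} for $(\phi,\chi)$ if, for some affine function $a$,
$$0\leq\phi-a\leq\kappa\quad\text{and}\quad\phi-\chi\leq\kappa\qquad\text{on }U.$$
\end{definition}

\begin{theorem}[Local speed of the potential]\label{th:local}
Let $t\in(0,1)$ be a time at which $\dot\phi_t$ exists. Let $\ell>0$ and let $\chi:\R^d\to\R$ be such that $\chi-\ell\abs\cdot^2$ is convex and $\chi\leq\phi_t$. Let $U_1,\dots,U_N$ be disjoint sets.
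\begin{enumerate}[label=\textup{(\alph*)}]
\item If every $U_i$ is $\kappa$-admissible for $(\phi_t,\chi)$, then
$$\sum_i\Var_{U_i}(\dot\phi_t)\leq\frac{22}{m_\rho}\,\frac\kappa\ell\,W^2.$$
\item If $U_i=B(x_i,r_i)$ and $B(x_i,2r_i)$ is $Ar_i^2$-admissible for $(\phi_t,\chi)$, where $A\geq\ell$, then
$$\sum_ir_i^{-2}\Var_{U_i}(\dot\phi_t)\leq\frac{52}{m_\rho}\,\frac{A^2}{\ell^2}\,W^2.$$
\end{enumerate}
\end{theorem}

\begin{remark}[Relation to earlier arguments]
Linearizing along a curve of targets, passing to a dual elliptic problem, and applying a Bochner--Reilly formula to a field $\nabla f\circ T_\mu$ is the method by which Letrouit and Manole prove \eqref{eq:LM}. Lemma~\ref{lem:poincare} below is the form of the Brascamp--Lieb inequality used by Delalande and M\'erigot. What makes the estimate local is the choice of a weight built from $\phi_t-\chi$. Outside the admissible sets, nothing is asked of $\phi_t$ except that it lie above $\chi$.
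\end{remark}

We first work in a \emph{smooth setting}. This means that $\X$ is smooth and uniformly convex, that $\rho=e^{-V}$ with $V$ smooth and convex on $\X$, and that $(\mu_s)$ is a smooth curve of smooth positive densities on a closed ball $\Y$. We assume that $\partial_s\mu_s+\dive(\mu_sv_s)=0$, where $v_s$ is smooth, vanishes near $\partial\Y$, and satisfies $\nr{v_s}_{\LL^2(\mu_s)}\leq W$. The potentials $\phi_s$ are then smooth up to the boundary, and $\nabla\phi_s:\X\to\Y$ is a diffeomorphism \cite{Caff96,Urbas}. By the implicit function theorem, $s\mapsto\phi_s$ is of class $C^1$ with values in $C^2(\X)$; see \cite{GS} or \cite[\S3]{LM}. We write $\dive_\rho\zeta=\rho^{-1}\dive(\rho\zeta)$.

\begin{lemma}\label{lem:poincare}
Let $\phi$ be smooth with $H=\DD^2\phi>0$, and suppose that $0\leq\phi-a\leq\kappa$ on an open convex set $U\subset\X$, with $a$ affine. Then for every smooth $u$,
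$$\min_c\int_U(u-c)^2\dd\rho\leq e\kappa\int_UH^{-1}\nabla u\cdot\nabla u\dd\rho.$$
\end{lemma}

\begin{proof}
The density $e^{-(\phi-a)/\kappa}\rho$ lies between $\rho/e$ and $\rho$ on $U$, and the Hessian of its negative logarithm is at least $H/\kappa$. Apply the Brascamp--Lieb inequality \cite{BL} to its restriction to the convex set $U$.
\end{proof}

\begin{lemma}[Weighted Bochner inequality]\label{lem:bochner}
In the smooth setting, let $\phi=\phi_s$ and $\zeta=\nabla f\circ\nabla\phi$ with $f$ smooth on $\Y$. Assume that $\zeta$ is tangent to $\partial\X$, and set $\sigma=-\dive_\rho\zeta$. Then for every nonnegative $\omega\in C^2(\X)$,
\begin{equation}\label{eq:bochner}
\int_\X\big(\DD^2\omega\,\zeta\cdot\zeta-2\sigma\,\nabla\omega\cdot\zeta+\omega\sigma^2\big)\dd\rho\geq0.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=(\DD\zeta)\zeta$. Differentiation gives
\begin{align*}
\DD^2\omega\,\zeta\cdot\zeta&=\zeta\cdot\nabla(\nabla\omega\cdot\zeta)-\nabla\omega\cdot Z,\\
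\dive_\rho Z&=\tr\big((\DD\zeta)^2\big)+\DD^2V\zeta\cdot\zeta-\zeta\cdot\nabla\sigma.
\end{align*}
Let $n$ be the outer normal to $\partial\X$ and $\mathrm{II}\geq0$ the second fundamental form. Differentiating $\zeta\cdot n=0$ along $\zeta$ gives $Z\cdot n=-\mathrm{II}(\zeta,\zeta)$. After integrating by parts, the left-hand side of \eqref{eq:bochner} thus equals
$$\int_\X\omega\Big(\tr\big((\DD\zeta)^2\big)+\DD^2V\zeta\cdot\zeta\Big)\dd\rho+\int_{\partial\X}\omega\,\mathrm{II}(\zeta,\zeta)\,\rho\dd\mathcal H^{d-1}.$$
Finally $\DD\zeta=SH$, with $S=\DD^2f\circ\nabla\phi$ symmetric and $H=\DD^2\phi>0$. Hence $\tr((\DD\zeta)^2)=\tr((H^{1/2}SH^{1/2})^2)\geq0$.
\end{proof}

\begin{proposition}\label{prop:smooth}
In the smooth setting, assume that $\chi$ is smooth and that the hypotheses of Theorem~\ref{th:local} hold for $\phi_s$. Set $\kappa_i=\kappa$ and $K=11/\ell$ in case \textup{(a)}, and $\kappa_i=Ar_i^2$ and $K=13A/\ell^2$ in case \textup{(b)}. Then
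$$\sum_i\kappa_i^{-1}\min_c\int_{U_i}(\dot\phi_s-c)^2\dd\rho\leq KW^2.$$
\end{proposition}

\begin{proof}
Write $\phi=\phi_s$ and $H=\DD^2\phi$; norms are taken in $\LL^2(\rho)$. Let $\sigma=\sum_i\sigma_i$, where $\sigma_i\in C_c^\infty(U_i)$ has zero mean against $\rho$, and put $\Sigma=\sum_i\kappa_i\nr{\sigma_i}^2$. By duality, it is enough to prove that $\int\sigma\dot\phi_s\dd\rho\leq W\sqrt{K\Sigma}$.

Let $u$ be a smooth solution of the Neumann problem
$$-\dive_\rho\zeta=\sigma\ \text{ in }\X,\qquad\zeta\cdot n=0\ \text{ on }\partial\X,\qquad\text{where }\zeta=H^{-1}\nabla u.$$
Then $\zeta=\nabla f\circ\nabla\phi$ for $f=u\circ(\nabla\phi)^{-1}$. Keeping $f$ fixed, we differentiate the identity $\int f(\nabla\phi_s)\dd\rho=\int f\dd\mu_s$ in $s$ and obtain
$$\int\sigma\dot\phi_s\dd\rho=\int\zeta\cdot\nabla\dot\phi_s\dd\rho=\int\nabla f\cdot v_s\dd\mu_s\leq W\nr\zeta.$$
It remains to show that $\nr\zeta^2\leq K\Sigma$. The energy $\mathcal E=\int H\zeta\cdot\zeta\dd\rho$ equals $\sum_i\int\sigma_iu\dd\rho$. By Lemma~\ref{lem:poincare} and the Cauchy--Schwarz inequality, this is at most $\sqrt{e\Sigma\mathcal E}$. Therefore $\mathcal E\leq e\Sigma$.

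The energy gives no control on $\zeta$ where $H$ is small. We recover it from Lemma~\ref{lem:bochner}, using that $\DD^2(\phi-\chi)\leq H-2\ell I$ on all of $\X$.

\emph{Case} (a). Choose a concave $C^2$ function $\Theta$ on $[0,\infty)$ with $\Theta(0)=0$, $1\leq\Theta'\leq3$, and $\Theta''=-1/\kappa$ on $[0,\kappa]$. Take $\omega=\Theta(\phi-\chi)$ and set $\beta=\nabla(\phi-\chi)\cdot\zeta$. The integrand of \eqref{eq:bochner} is at most
$$3H\zeta\cdot\zeta-2\ell\abs\zeta^2+\big(\Theta''\beta^2-2\sigma\Theta'\beta+\Theta\sigma^2\big).$$
Where $\sigma=0$, the last bracket is nonpositive. Elsewhere $\phi-\chi\leq\kappa$, and the bracket is at most $-\beta^2/\kappa+6\abs{\sigma\beta}+3\kappa\sigma^2\leq12\kappa\sigma^2$. Thus $2\ell\nr\zeta^2\leq3\mathcal E+12\Sigma\leq21\Sigma$.

\emph{Case} (b). Take $\omega=\phi-\chi$. On $B(x_i,2r_i)$, the convex functions $\phi-a$ and $\chi-a$ have oscillations at most $\kappa_i$ and $2\kappa_i$. Hence $\abs{\nabla\omega}^2\leq(3\kappa_i/r_i)^2=9A\kappa_i$ on $U_i$, and \eqref{eq:bochner} gives
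$$2\ell\nr\zeta^2\leq\mathcal E+\Sigma+6\sqrt{A\Sigma}\,\nr\zeta\leq4\Sigma+\frac{9A}\ell\Sigma+\ell\nr\zeta^2.$$
Since $A\geq\ell$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Exhaust $\inte\X$ by smooth uniformly convex bodies $\X_n$. Mollifying $-\log\rho$ and normalizing gives smooth log-concave densities $\rho_n$ on $\X_n$ which converge locally uniformly to $\rho$. Replace $(Y_0,Y_1)$ by $(0,0)$ on the event $\abs{Y_0}+\abs{Y_1}>n$, and convolve the resulting law of $Y_s$ with a mollifier supported in $B(0,1/n)$. Mix the result, with weight $n^{-3}$, with the uniform measure on $B(0,n+2)$. This defines curves $(\mu^n_s)$ as in the smooth setting. The bound on their velocities follows from Jensen's inequality.

Let $\phi^n_s$ be the corresponding potentials. Additive constants do not affect Proposition~\ref{prop:smooth}, so we may impose $\phi^n_s(x_0)=\phi_s(x_0)$ at a fixed $x_0\in\inte\X$. If $s_n\to s$, then $\mu^n_{s_n}\to\mu_s$ in $\Wass_2$. The convex functions $\phi^n_{s_n}$ are then locally equi-Lipschitz, and the gradient of any limit sends $\rho$ to $\mu_s$. So $\phi^n_{s_n}\to\phi_s$ locally uniformly in $\inte\X$.

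Let $\eps=\min_i\kappa_i/4$. For $n$ large and $s$ close to $t$, we have $\abs{\phi^n_s-\phi_t}\leq\eps$ on the admissible sets. We also have $\phi^n_s\geq\chi-\eps$ on all of $\X_n$. Indeed, for a small fixed $\theta>0$, this follows from the uniform continuity of $\chi$ on $\X$ and from
$$(1-\theta)\phi^n_s(x)\geq\phi^n_s\big((1-\theta)x+\theta x_0\big)-\theta\phi^n_s(x_0),$$
whose right-hand side only involves a compact subset of $\inte\X$. Let $\tilde\chi$ be a mollification of $\chi-2\eps$ that is within $\eps$ of it on $\X$. The pair $(\phi^n_s,\tilde\chi)$ satisfies the hypotheses of Proposition~\ref{prop:smooth} with $2\kappa$ or $2A$ in place of $\kappa$ or $A$. The square root of the left-hand side in that proposition is a seminorm of $\dot\phi^n_s$. We integrate it over $s\in[t,t+h]$, let $n\to\infty$, divide by $h$, and let $h\to0$.
\end{proof}

\section{Stability of maps on the regular set}\label{sec:L2}

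For $L\geq1$, let $G_L(\mu)$ be the set of points of differentiability $x$ of $\phi_\mu$ such that
\begin{align}
D_\mu(x,h)&\geq\abs h^2/L&&\text{for all }h\in\R^d,\label{eq:Glow}\\
D_\mu(x,h)&\leq L\abs h^2&&\text{for }\abs h\leq1/L.\label{eq:Gup}
\end{align}
The second condition implies $B(x,1/L)\subset\X$. These sets increase with $L$, and they may have empty interior.

\begin{theorem}[Lipschitz stability on the regular set]\label{th:L2}
For all $\mu,\nu\in\Prob_2(\R^d)$ and $L\geq1$,
$$\int_{G_L(\mu)}\abs{T_\mu-T_\nu}^2\dd\rho\leq C\,\Wass_2(\mu,\nu)^2,$$
where $C$ depends only on $\rho$, $L$ and a bound on the second moment of $\mu$. If $\mu$ is absolutely continuous, then $\rho(G_L(\mu))\to1$ as $L\to\infty$.
\end{theorem}

\begin{proof}
If $\mu$ is absolutely continuous, then $\phi_\mu$ has at almost every point a second order expansion with invertible Hessian \cite[\S4]{McCann}. By convexity and boundedness of $\X$, each such point belongs to some $G_L(\mu)$. This proves the last assertion.

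Set $r_0=1/(4L)$. For $x\in G_L(\mu)$, let $r(x)$ be the largest $r\in(0,r_0]$ such that
$$\max_{t\in[0,1]}\osc_{B(x,r)}w_t\geq\frac{r^2}{2L},$$
with $r(x)=0$ if there is none. When $W\leq1$, the convex functions $\phi_t$ have gradients bounded in $\LL^2(\X)$, so the $w_t$ are equi-Lipschitz at distance at least $1/(2L)$ from $\partial\X$. By \eqref{eq:LM}, there is thus $W_0>0$ such that $W\leq W_0$ implies $r(x)\leq r_0/4$ on $G_L(\mu)$. We assume $W\leq W_0$, as otherwise the bound $\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq2\nr{T_\mu}_{\LL^2(\rho)}+W$ is enough.

Let $q_t(h)=\phi_t(x+h)-\phi_t(x)-T_\mu(x)\cdot h$. For $\abs h\leq r_0$, it differs from $D_\mu(x,h)$ by at most $\max(\abs h,r(x))^2/(2L)$. In particular $q_t(h)\geq r_0\abs h/(2L)$ for $\abs h=r_0$, and by convexity for $\abs h\geq r_0$. With $\ell=r_0/(2L\diam\X)$ we obtain, for every $t$,
\begin{equation}\label{eq:qt}
\begin{aligned}
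q_t(h)&\geq\ell\abs h^2-r(x)^2&&\text{for all }h,\\
q_t(h)&\leq2L\max(\abs h,r(x))^2&&\text{for }\abs h\leq r_0.
\end{aligned}
\end{equation}
Since $(T_\nu(x)-T_\mu(x))\cdot h\leq q_1(h)$, it follows that $\abs{T_\nu-T_\mu}\leq2Lr(\cdot)$ almost everywhere on $G_L(\mu)$.

Vitali's lemma provides disjoint balls $U_i=B(x_i,2r_i)$, with $r_i=r(x_i)$, such that every $x$ with $r(x)>0$ lies in some $B(x_i,10r_i)$ with $r(x)\leq2r_i$. It suffices to prove that $\sum_ir_i^{d+2}\leq CW^2$ for each finite subfamily. At time $t$, let $\chi$ be the maximum of the paraboloids below $\phi_t$ given by \eqref{eq:qt} at the points $x_i$. Each $B(x_i,4r_i)$ is $Cr_i^2$-admissible for $(\phi_t,\chi)$, so Theorem~\ref{th:local}(b) gives $\sum_ir_i^{-2}\Var_{U_i}(\dot\phi_t)\leq CW^2$ for almost every $t$.

On the other hand, for some $t_i$ the function $w_{t_i}$ oscillates by at least $r_i^2/(2L)$ on $B(x_i,r_i)$. By \eqref{eq:qt} and convexity, it is $Cr_i$-Lipschitz on $U_i$. Hence
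$$c\,r_i^{d+4}\leq\Var_{U_i}(w_{t_i})\leq\int_0^1\Var_{U_i}(\dot\phi_t)\dd t.$$
We divide by $r_i^2$ and sum over $i$.
\end{proof}

\section{A weak type inequality for optimal transport maps}\label{sec:weak}

Balls are poorly suited to an anisotropic potential, and the preceding proof loses large powers of $L$. The next theorem removes this loss. It also allows an additive error $\kappa$ in the two touching conditions, so that it applies to singular targets as well.

\begin{theorem}[Weak type inequality]\label{th:weak}
Let $\mu,\nu\in\Prob_2(\R^d)$ and $\ell,\kappa,r>0$. Let $E$ be the set of points of differentiability $x$ of $\phi_\mu$ such that
$$D_\mu(x,h)\geq\ell\abs h^2-\kappa\ \text{ for all }h,\qquad D_\mu(x,h)\leq\kappa\ \text{ for }\abs h\leq r.$$
Then, with a constant $C_d$ depending only on the dimension,
$$\rho\Big\{x\in E:\ \abs{T_\mu(x)-T_\nu(x)}>\frac{2\kappa}r\Big\}\leq C_d\,\frac{M_\rho}{m_\rho}\,\frac{\Wass_2(\mu,\nu)^2}{\ell\kappa}.$$
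\end{theorem}

To use Theorem~\ref{th:local} we need a strongly convex minorant of $\phi_t$, whereas the hypothesis concerns only $\phi_0$. We shall attach to each $x\in E$ a family of convex cells, and show that a paraboloid stays below $\phi_t$ as long as the potential has changed little on each cell. Until that time Theorem~\ref{th:local} applies, and it bounds the volume of the cells on which a change can occur.

In this section $\phi=\phi_0$, the constants $C$ depend only on $d$, and
$$\Lambda=2^{d+3},\qquad\eta=\frac1{16\Lambda}.$$

\subsection*{Cells}
For $z\in\inte\X$ and $k>0$, consider the symmetric convex body
$$\M(z,k)=\{h:\ \phi(z+h)+\phi(z-h)-2\phi(z)\leq k\}.$$
The \emph{cell} with center $z$ and height $k$ is the interior $Q$ of $z+\frac12\M(z,k)$. We write $\lambda Q$ for its dilate about $z$. If $a$ is a supporting affine function of $\phi$ at $z$, then $0\leq\phi-a\leq k$ on $z+\M(z,k)$. Cells are a version for functions of Macbeath regions, and they share their covering property \cite{ELR}, which needs no assumption on $\phi$ beyond convexity.

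\begin{lemma}\label{lem:engulf}
If two cells $Q,Q'$ of the same height meet, then $\lambda Q'\subset17\lambda Q$ for all $\lambda\geq1$.
\end{lemma}

\begin{proof}
Let $\M=\M(z,k)$ and $x\in z+\frac12\M$. We claim that $\frac14\M\subset\M(x,k)\subset2\M$. If $h\in\frac12\M$, then $x\pm h\in z+\M$. The second difference of $\phi$ at $x$ with increment $h$ is then at most $2k$, so $h/2\in\M(x,k)$. Conversely, if $h\in\M(x,k)$, convexity gives
\begin{align*}
\phi(z+\tfrac h2)+\phi(z-\t\frac h2)&\leq\tfrac12\phi(x+h)+\tfrac12\phi(x-h)+\phi(2z-x)\\
&\leq\tfrac k2+\phi(x)+\phi(2z-x)\leq k+2\phi(z).
\end{align*}
This proves the claim. Taking $x\in Q\cap Q'$, we get $\M(z',k)\subset8\M$ and $z'-z\in\frac92\M$, whence the result.
\end{proof}

To measure the change of the potential on a cell $Q$ of height $k$, we use the function
$$F_t=(c_t+a-\phi_t)_+\quad\text{on }Q,$$
where $c_0=2k$ and $c_t$ is determined by $\int_QF_t=\int_QF_0$. Note that $k\leq F_0\leq2k$. We set
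$$Q^t=\{F_t>0\},\qquad\dev_Q(t)=\frac{\nr{F_t-F_0}_{\LL^2(Q)}}{k\abs Q^{1/2}}.$$
The set $Q^t$ is open and convex, and $F_t$ is concave on it.

\begin{lemma}\label{lem:dev}
One has $\abs{\dev_Q(t)-\dev_Q(t')}\leq k^{-1}\sup_Q\abs{\phi_t-\phi_{t'}}$. The curve $t\mapsto F_t$ is Lipschitz in $\LL^2(Q)$, and
\begin{equation}\label{eq:speed}
\nr{\dot F_t}_{\LL^2(Q)}^2\leq\Var_{Q^t}(\dot\phi_t)\qquad\text{for almost every }t.
\end{equation}
Moreover, there is $\delta=\delta(d)>0$ such that $\dev_Q(t)\leq\delta$ implies
\begin{equation}\label{eq:calm}
F_t\leq4(d+1)k,\qquad\tfrac12Q\subset Q^t,\qquad\osc_{\frac12Q}w_t\leq\eta k.
\end{equation}
\end{lemma}

\begin{proof}
The function $F_t$ is the projection of $a-\phi_t$ in $\LL^2(Q)$ onto the convex set $\{F\geq0:\int F=\int F_0\}$. Therefore $\nr{F_t-F_{t'}}^2\leq-\langle F_t-F_{t'},\phi_t-\phi_{t'}\rangle$. This gives the first two assertions, and also $\nr{\dot F_t}^2\leq-\langle\dot F_t,\dot\phi_t\rangle$. The function $\dot F_t$ has zero integral. It vanishes outside $Q^t$, where the left and right difference quotients have opposite signs. Inequality \eqref{eq:speed} follows.

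For \eqref{eq:calm}, we may assume by scaling and John's theorem that $k=1$ and $B(0,1)\subset Q\subset B(0,\sqrt d)$. As $F_0\geq1$, we have $\abs{Q\setminus Q^t}\leq\delta^2\abs Q$. For $\delta$ small, the convex set $Q^t$ thus contains $\frac34Q$ and has volume at least $\abs Q/2$. The supremum of a nonnegative concave function on a convex set is at most $d+1$ times its mean, so $F_t\leq4(d+1)$. Hence $F_t$ and $F_0$ are $C$-Lipschitz on $\frac23Q$. Their distance in $\LL^2$ is at most $C\delta$, so for $\delta$ small they differ by at most $\eta/2$ on $\frac12Q$. On this set, $F_0-F_t$ equals $w_t$ up to a constant.
\end{proof}

\subsection*{Persistence of the lower paraboloid}
Along some directions, $\phi$ may grow so fast that no cell near $x$ records its growth. We then need cells far from $x$ relative to their size. The \emph{index} $i$ below measures this distance, and the point is that a cell of large index has a much larger height.

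\begin{proposition}\label{prop:family}
To each $x\in E$ one can attach a family $\F(x)$ of cells, all contained in one compact subset of $\inte\X$. Each has an index $i\in\{0,1,\dots\}$ and a height $k=2^j\kappa$, with $j\geq(d+2)i$ an integer, and the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The cell with center $x$ and height $\kappa$ belongs to $\F(x)$.
\item If $Q\in\F(x)$ has index $i$, then $x\in2^{i+4}Q$.
\item Suppose that $\dev_Q(t)\leq\delta$ for all $Q\in\F(x)$. Then there is a function $\chi\leq\phi_t$, equal to $\frac{\ell}{16(d+1)}\abs\cdot^2$ plus an affine function, such that $Q^t$ is $C2^ik$-admissible for $(\phi_t,\chi)$ whenever $Q\in\F(x)$ has index $i$ and height $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
We take $x$ as the origin and write $\M_0=\M(0,\kappa)$.

\emph{Step 1: choice of a slope.} Consider the approximate subdifferential
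$$P=\{p'\in\R^d:\ \phi(h)\geq\phi(0)+p'\cdot h-\kappa\ \text{ for all }h\}.$$
It is a convex body containing $\nabla\phi(0)$. Let $p$ be its centroid, so that $p-P\subset d(P-p)$ \cite[\S2.3]{Schneider}. Set $f(h)=\phi(h)-\phi(0)-p\cdot h$. We claim that
\begin{equation}\label{eq:f}
f\geq\frac\ell{d+1}\abs\cdot^2-\kappa,\qquad f\leq2\kappa\ \text{ on }\M_0,\qquad\{f\leq\kappa\}\subset(3d+1)\M_0.
\end{equation}
For the first inequality, write $p=\frac1{d+1}\nabla\phi(0)+\frac d{d+1}p'$ with $p'\in P$, and use the definition of $E$. For the second, note that $f(h)\leq\kappa-f(-h)\leq2\kappa$ on $\M_0$. For the inclusion we use the formula \cite[\S23]{Rockafellar}
$$\max_{p'\in P}\,(p'-p)\cdot h=\inf_{\lambda>0}\frac{f(\lambda h)+\kappa}\lambda.$$
If $f(h)\leq\kappa$, this quantity is at most $2\kappa$ at $h$, hence at most $2d\kappa$ at $-h$. So $f(-\lambda h)+\kappa\leq3d\kappa\lambda$ for some $\lambda>0$. Convexity gives $f(-\lambda h)\geq-\lambda\kappa$, so $\lambda\geq\lambda_0:=1/(3d+1)$. Then $f(\lambda_0h)+f(-\lambda_0h)\leq\lambda_0\kappa+3d\lambda_0\kappa=\kappa$, which means $\lambda_0h\in\M_0$.

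\emph{Step 2: the family.} We put in $\F(x)$ the cell with center $0$ and height $\kappa$, with index $0$. We add one cell for each $h$ such that $4h\in\X$ and $f(h)>\kappa$, as follows. Let $\gamma(s)=f(sh)$, let $\gamma'$ be its right derivative, and set $s_i=2-2^{-i}$. We have $\gamma'(1)\geq f(h)>\kappa$ and $\gamma'(2)<\infty$. So there is a least $i\geq0$ such that $\gamma'(s_{i+1})\leq\Lambda\gamma'(s_i)$, and then
$$\theta:=\gamma'(s_i)\geq\Lambda^if(h).$$
Let $\bar s$ be the midpoint of $[s_i,s_{i+1}]$ and $b=2^{-i-2}$ its half-length. Let $k=2^j\kappa$, with $j$ an integer, satisfy $b\Lambda\theta\leq k<2b\Lambda\theta$. The new cell $Q$ has center $z=\bar sh$, height $k$ and index $i$.

Since $b\Lambda\theta\geq2^{(d+2)i}\kappa$, we have $j\geq(d+2)i$. The second difference of $\gamma$ at $\bar s$ with increment $b$ is at most $b\Lambda\theta$, so $bh\in\M(z,k)$. As $\bar s/b<2^{i+3}$, this gives (ii). Finally $z\in\frac12\X$ and $Q\subset\frac12(z+\X)$, so all the cells lie in $\frac34\X$.

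\emph{Step 3: the paraboloid.} Assume that $\dev_Q(t)\leq\delta$ on $\F(x)$, and set
$$f_t=\phi_t-\phi_t(0)-p\cdot(\cdot)=f+w_t-w_t(0).$$
Consider the cell attached to $h$, and let $\gamma_t(s)=f_t(sh)$. The points $(\bar s\pm b/4)h$ lie in the closure of $\frac12Q$. The difference quotients of $\gamma$ between $\bar s$ and $\bar s\pm b/4$ lie in $[\theta,\Lambda\theta]$. By \eqref{eq:calm}, those of $\gamma_t$ differ from them by at most $4\eta k/b\leq\theta/2$. Hence $\theta/2\leq\gamma_t'(\bar s)\leq2\Lambda\theta$. Since $\bar s<2$ and $\gamma_t(0)=0$, convexity yields
\begin{equation}\label{eq:growth}
f_t(4h)\geq f_t(2h)+f(h),\qquad f_t(z)\leq4\Lambda\theta\leq2^{i+4}k.
\end{equation}

On $\frac14\M_0$ we have $f_t\leq\kappa/2+\eta\kappa\leq\kappa$, by \eqref{eq:f} and \eqref{eq:calm}. Convexity and the symmetry of $\M_0$ then give $f_t\geq-4\lambda\kappa$ on $\lambda\M_0$ for every $\lambda>0$. Now let $u\in\X$. If $f(u/4)\leq\kappa$, then $u\in4(3d+1)\M_0$ and $f_t(u)\geq-C\kappa$. Otherwise \eqref{eq:growth} gives $f_t(u)\geq f_t(u/2)+f(u/4)$, and we can repeat the argument with $u/2$. The first case is reached after finitely many steps. In both cases,
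\begin{equation}\label{eq:lower}
f_t(u)\geq f(u/4)-C\kappa\geq\frac\ell{16(d+1)}\abs u^2-C'\kappa.
\end{equation}
We define $\chi(u)$ as the right-hand side of \eqref{eq:lower} plus $\phi_t(0)+p\cdot u$.

\emph{Step 4: admissibility.} Let $Q\in\F(x)$ have center $z$, index $i$ and height $k$. The bound $f_t(z)\leq2^{i+4}k$ holds for the cell centered at $0$ too. On $Q^t$, the function $f_t+F_t$ coincides with an affine function $\alpha$. By \eqref{eq:calm} and \eqref{eq:lower}, we have $\alpha(z)\leq C2^ik$ and $\alpha\geq-C'\kappa$ on $\frac12Q$. For $z+v\in Q$ it follows that
$$\alpha(z+v)=3\alpha(z)-2\alpha(z-v/2)\leq C2^ik.$$
Thus $\phi_t-\chi\leq f_t+C'\kappa\leq C2^ik$ on $Q^t$. Moreover, $\phi_t$ differs from an affine function on $Q^t$ by $F_t\in[0,4(d+1)k]$. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:weak}]
Let $N$ be the set of $x\in E$ at which $\phi_1$ is differentiable and $\abs{T_\nu(x)-T_\mu(x)}>2\kappa/r$. Let $x\in N$ and let $Q$ be the cell with center $x$ and height $\kappa$. Since $B(0,r/2)\subset\M(x,\kappa)$, the closure of $\frac12Q$ contains $B(x,r/8)$. If $\dev_Q(1)\leq\delta$, then for $\abs h=r/8$ we would have
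$$(T_\nu(x)-T_\mu(x))\cdot h\leq D_\mu(x,h)+\eta\kappa\leq\kappa/4,$$
contrary to $x\in N$. Hence $\dev_Q(1)>\delta$.

The function $t\mapsto\sup_{Q\in\F(x)}\dev_Q(t)$ vanishes at $0$. It is continuous by Lemma~\ref{lem:dev}, because the cells lie in a compact subset of $\inte\X$ and have height at least $\kappa$. Let $\tau(x)$ be the first time at which it equals $\delta$, and choose $Q_x\in\F(x)$ with $\dev_{Q_x}(\tau(x))\geq\delta/2$.

Fix $i,j$, and let $N_{ij}$ be the set of $x\in N$ for which $Q_x$ has index $i$ and height $k=2^j\kappa$. Among these cells choose a maximal disjoint family $Q_n=Q_{x_n}$. It is countable, since cells are open. By Lemma~\ref{lem:engulf} and Proposition~\ref{prop:family}(ii), the sets $17\cdot2^{i+4}Q_n$ cover $N_{ij}$.

Consider finitely many of the $Q_n$, with associated functions $F_{n,t}$. At time $t$, apply Proposition~\ref{prop:family}(iii) to each $x_n$ with $\tau(x_n)\geq t$, and let $\chi$ be the maximum of the resulting paraboloids. The corresponding sets $Q_n^t$ are disjoint and $C2^ik$-admissible for $(\phi_t,\chi)$. By \eqref{eq:speed} and Theorem~\ref{th:local}(a),
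$$\frac{\delta^2k^2}4\sum_n\abs{Q_n}\leq\sum_n\int_0^{\tau(x_n)}\nr{\dot F_{n,t}}_{\LL^2(Q_n)}^2\dd t\leq\frac C{m_\rho}\,\frac{2^ik}\ell\,W^2.$$
The outer Lebesgue measure of $N_{ij}$ is therefore at most
$$C2^{di}\sum_n\abs{Q_n}\leq C\,2^{(d+1)i-j}\,\frac{W^2}{m_\rho\,\ell\kappa}.$$
The sum over $i\geq0$ and $j\geq(d+2)i$ converges, and $\rho\leq M_\rho$.
\end{proof}

\section{Stability for bounded target densities}\label{sec:tails}

We now combine Theorem~\ref{th:weak} with estimates on the size of the regular set.

\begin{theorem}[Distribution of the error]\label{th:tails}
Let $\mu$ be a probability density, and let $\nu\in\Prob_2(\R^d)$ and $\lambda>0$ be arbitrary.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu\leq M_\mu$ and $\mu$ is supported in $B(0,R)$, then
$$\rho\big\{\abs{T_\mu-T_\nu}>\lambda\Wass_2(\mu,\nu)\big\}\leq C_{\rho,M_\mu,R}\,\lambda^{-2/3}.$$
\item Assume that $\rho$ is uniform, that $\mu$ is supported on a convex body $\Y$, and that $m_\mu\leq\mu\leq M_\mu$ on $\Y$ with $0<m_\mu<M_\mu$. Let $\X_0\subset\inte\X$ be compact and let $q_*$ be given by \eqref{eq:qstar}. Then
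$$\rho\big\{x\in\X_0:\ \abs{T_\mu-T_\nu}>\lambda\Wass_2(\mu,\nu)\big\}\leq C_{\rho,\mu,\X_0}\,\lambda^{-q_*}.$$
\end{enumerate}
\end{theorem}

Part (b) relies on the recent sharp form of the Sobolev estimate of De Philippis, Figalli and Savin \cite{DFS}. It is due to Liu and Lu \cite{LiuLu} in all dimensions; see \cite{LYYZ} for the plane. Part (a) uses no regularity theory for $T_\mu$.

\begin{theorem}[Liu, Lu]\label{th:LiuLu}
Let $u$ be a strictly convex Alexandrov solution of $m\leq\det\DD^2u\leq M$ in an open convex subset of $\R^d$, where $d\geq2$ and $0<m<M$. Then $\DD^2u$ belongs locally to weak $\LL^p$, for $p=(\sqrt M+\sqrt m)/(\sqrt M-\sqrt m)$.
\end{theorem}

In dimension one, $u''$ is bounded and the conclusion is immediate. We pass from Hessians to touching paraboloids by a classical maximal function bound.

\begin{lemma}\label{lem:maximal}
Let $u$ be convex on $B(y,2r)$ and differentiable at $y$. Assume that the measure $\Delta u$ satisfies $\Delta u(B(y,s))\leq As^d$ for all $s\leq2r$. Then $u(y+h)-u(y)-\nabla u(y)\cdot h\leq C_dA\abs h^2$ for $\abs h\leq r$.
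\end{lemma}

\begin{proof}
The left-hand side is a nonnegative convex function of $h$. By Green's formula, its mean over $\partial B(0,s)$ is at most $C_dAs^2$. Its value at $h$ is at most its mean over $B(h,\abs h)\subset B(0,2\abs h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tails}]
In both cases $\mu$ is supported in a ball $B(0,R)$. We first show that for all $L\geq1$ and $s>0$,
\begin{equation}\label{eq:onG}
\rho\big\{x\in G_L(\mu):\ \abs{T_\mu-T_\nu}>s\big\}\leq C_{\rho,R}\,L^2W^2/s^2.
\end{equation}
For $s\leq2$, apply Theorem~\ref{th:weak} with $\ell=1/L$, $r=s/(2L)$ and $\kappa=Lr^2$; then $G_L(\mu)\subset E$. The range $2<s\leq4R$ follows by monotonicity. If $s>4R$ and $\abs{T_\mu-T_\nu}>s$, then $T_\nu$ is at distance more than $s/2$ from $B(0,R)$. This event has probability at most $4W^2/s^2$.

(a) The potential $\phi_\mu$ is $R$-Lipschitz on $\X$, so $\Delta\phi_\mu(\inte\X)\leq C_{\X,R}$. Points within $2/L$ of $\partial\X$ have measure at most $C/L$. By Lemma~\ref{lem:maximal} and the Hardy--Littlewood maximal inequality, condition \eqref{eq:Gup} thus fails on a set of measure at most $C/L$.

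The conjugate $\psi=\phi_\mu^*$ has its gradient in $\X$, so $\Delta\psi(B(0,R+2))\leq C_{\X,R}$. Let $L\geq4\diam\X$. By the same argument, all $y\in B(0,R)$ outside a set of Lebesgue measure $C/L$ satisfy
\begin{equation}\label{eq:psiup}
\psi(y+h)\leq\psi(y)+\nabla\psi(y)\cdot h+\tfrac L4\abs h^2
\end{equation}
for $\abs h\leq1$. For $\abs h\geq1$, this inequality follows from $\nabla\psi\in\X$. Taking conjugates, \eqref{eq:psiup} at $y=T_\mu(x)$ gives \eqref{eq:Glow} at $x$. Since $(T_\mu)_\#\rho=\mu\leq M_\mu$, we conclude that $\rho(\X\setminus G_L(\mu))\leq C/L$. After enlarging $C$, this holds for all $L\geq1$. With \eqref{eq:onG}, the measure to be estimated is at most $C(L^{-1}+L^2\lambda^{-2})$. We take $L=\lambda^{2/3}$, the case $\lambda<1$ being trivial.

(b) By Caffarelli's theorem \cite{Caff92}, $\phi_\mu$ and $\psi$ are strictly convex $C^1$ Alexandrov solutions in $\inte\X$ and $\inte\Y$, and their gradients are inverse homeomorphisms. Their Monge--Amp\`ere densities lie between constants of ratio $M_\mu/m_\mu$. By Theorem~\ref{th:LiuLu}, their Laplacians belong to weak $\LL^p$ near the compact sets $\X_0$ and $T_\mu(\X_0)$, where
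$$p=\frac{\sqrt{M_\mu}+\sqrt{m_\mu}}{\sqrt{M_\mu}-\sqrt{m_\mu}}>1.$$
The maximal operator is bounded on weak $\LL^p$. We repeat the argument of (a), applying Lemma~\ref{lem:maximal} up to a small fixed radius and the bound $\nabla\psi\in\X$ beyond it. This gives $\rho(\X_0\setminus G_L(\mu))\leq CL^{-p}$. The choice $L=\lambda^{2/(p+2)}$ in \eqref{eq:onG} yields the exponent $2p/(p+2)=q_*$.
\end{proof}

\begin{remark}[The exponent $\frac13$]\label{rk:third}
Let $\mu,\nu$ be any two measures on $B(0,R)$. With $\ell=\kappa/\diam(\X)^2$, the first condition defining $E$ holds everywhere. The bound on the set where \eqref{eq:Gup} fails did not use absolute continuity. Taking $r$ and $\kappa$ as above, we get for $s\leq2R$
$$\rho\{\abs{T_\mu-T_\nu}>s\}\leq C\inf_{L\geq1}\Big(\frac1L+\frac{L^2W^2}{s^4}\Big).$$
The left-hand side is at most $1$, so it is bounded by $C(W/s^2)^{2/3}$. Integrating against $2s\dd s$ gives $\nr{T_\mu-T_\nu}_{\LL^2(\rho)}\leq CW^{1/3}$.
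\end{remark}

\section{Optimality of the exponents}\label{sec:sharp}

A tail bound of order $\lambda^{-q'}$ implies a Lipschitz bound in $\LL^q$ for every $q<q'$. The following theorem therefore shows that neither exponent in Theorem~\ref{th:tails} can be increased. Formula \eqref{eq:qstar} gives $q_*=\frac23$ when $m_\mu=0$.

\begin{theorem}[Optimality]\label{th:sharp}
Let $d\geq2$ and let $\rho$ be uniform on a convex body $\X$ of volume one. Let $0\leq m_\mu<1<M_\mu$ and $q>q_*$. There are a density $\mu$ on $\X$ with values in $[m_\mu,M_\mu]$ and a compact set $\X_0\subset\inte\X$ such that
$$\sup_{\nu\neq\mu}\frac{\nr{T_\mu-T_\nu}_{\LL^q(\X_0)}}{\Wass_2(\mu,\nu)}=+\infty,$$
where $\nu$ ranges over densities on $\X$ with the same bounds.
\end{theorem}

We construct a dual potential that is very anisotropic on not too small a set, and perturb it there at high frequency. The first step is a staircase laminate in the sense of \cite{CFM}. It uses the following standard device.

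\begin{lemma}\label{lem:split}
Let $A=\theta A'+(1-\theta)A''$ with $0<\theta<1$, where $A',A''$ are diagonal matrices differing only in their $j$-th entry. Let $U$ be a bounded open set and $\eps>0$. There is $w\in C_c^\infty(U)$ with $\abs w\leq\eps$ such that $A+\DD^2w$ stays within $\eps$ of the segment $[A',A'']$, and equals $A'$ and $A''$ on open sets of measures at least $(1-\eps)\theta\abs U$ and $(1-\eps)(1-\theta)\abs U$.
\end{lemma}

\begin{proof}
Take $w(y)=N^{-2}\vartheta(y)\gamma(Ny_j)$ with $N$ large. Here $0\leq\vartheta\leq1$ is a cutoff equal to $1$ on most of $U$. The function $\gamma$ is smooth and periodic, and $\gamma''$ lies between $A'_{jj}-A_{jj}$ and $A''_{jj}-A_{jj}$. It takes these two values on fractions of the period close to $\theta$ and $1-\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
We may assume $q<2$. Define $p$ by $\frac1q=\frac12+\frac1p$. Since $q>q_*$, we can choose $m_\mu<m<1<M<M_\mu$ such that $k=\sqrt{M/m}$ satisfies $\frac{k+1}{k-1}<p$.

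\emph{The measure $\mu$.} For $h>0$ small, let
$$A_n=\diag\big(\sqrt{mM}\,(1+h)^n,\ (1+h)^{-n},\ 1,\dots,1\big).$$
We split $A_n$ into two matrices, by multiplying its first entry by $1+h$ or by $1/k$. We split the first of these again, by multiplying its second entry by $1/(1+h)$ or by $k/(1+h)$. This writes $A_n$ as a convex combination of $A_{n+1}$ and of two matrices with determinants $m$ and $M$. The determinant is affine along both segments, so it stays in $[m,M]$. The weight of $A_{n+1}$ is
$$\frac{1-1/k}{1+h-1/k}\cdot\frac{k-1-h}{k-1}=1-\frac{k+1}{k-1}\,h+O(h^2).$$
We fix $h$ so that this weight exceeds some $\beta>(1+h)^{-p}$. The identity matrix is itself a convex combination of $A_0$, with positive weight, and of $\diag(m,1,\dots,1)$ or $\diag(M,1,\dots,1)$.

Start from $\abs y^2/2$ and a closed ball $\X_0\subset\inte\X$. Apply Lemma~\ref{lem:split} to these splittings in turn, with small and summable errors. We obtain smooth uniformly convex functions $\psi_n$, equal to $\abs y^2/2$ outside $\X_0$, and decreasing open sets $U_n\subset\X_0$, with the following properties:
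\begin{itemize}
\item $\det\DD^2\psi_n$ takes its values in a fixed compact subinterval of $(m_\mu,M_\mu)$;
\item $\DD^2\psi_n=A_n$ on $U_n$, and $\psi_{n+1}-\psi_n$ has compact support in $U_n$;
\item $\abs{U_n}\geq c\beta^n$;
\item on an open set $V_n\subset U_n\setminus U_{n+1}$ with $\abs{V_n}\geq c\abs{U_n}$, the Hessian of $\psi_{n+1}$ is $A_n$ with its first entry divided by $k$.
\end{itemize}
In particular $\abs{U_n}\to0$. The functions $\psi_n$ converge uniformly to a convex function $\psi$, and the densities $\det\DD^2\psi_n$ converge in $\LL^1(\X)$ to a density $\mu$. Each $\nabla\psi_n$ sends $\det\DD^2\psi_n$ to $\rho$. Hence $\nabla\psi$ sends $\mu$ to $\rho$, and $T_\mu=\nabla\psi^*$. On $V_n$ we have $\DD^2\psi=A:=\diag(a,b,1,\dots,1)$, with $ab=m$ and $\sqrt{a/b}=c(1+h)^n$.

\emph{The perturbation.} Fix $n$. Let $0\leq\vartheta\leq1$ be a cutoff supported in $V_n$ and equal to $1$ on half of it. Set
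$$g(y)=N^{-2}\vartheta(y)\cos\xi(y),\qquad\xi(y)=N(\sqrt a\,y_1+\sqrt b\,y_2).$$
For $\eps$ small, $\psi+\eps\partial_1g$ is convex. Its gradient is $\nabla\psi\circ\Phi_\eps$, where $\Phi_\eps=\mathrm{id}+\eps A^{-1}\nabla\partial_1g$ is a diffeomorphism equal to the identity outside $V_n$. Thus $\Phi_\eps^{-1}\circ T_\mu$ is the Brenier map to a density $\nu_\eps$. This density equals $\mu$ outside $V_n$, has values in $[m_\mu,M_\mu]$, and satisfies
$$\nu_\eps-\mu=\eps m\,\partial_1\tr(A^{-1}\DD^2g)+O(\eps^2)$$
uniformly. For densities bounded from below on $\X$, the Benamou--Brenier formula bounds $\Wass_2$ by a constant times the $\dot H^{-1}(\X)$ distance. Since $\tr(A^{-1}\DD^2g)=-2\vartheta\cos\xi+O(1/N)$, we obtain for $N$ large and then $\eps$ small
$$\Wass_2(\mu,\nu_\eps)\leq C\eps\abs{V_n}^{1/2}.$$
The second component of $A^{-1}\nabla\partial_1g$ is $-\sqrt{a/b}\,\vartheta\cos\xi+O(1/N)$, and $T_{\nu_\eps}=T_\mu$ outside $\X_0$. Hence
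$$\nr{T_\mu-T_{\nu_\eps}}_{\LL^q(\X_0)}\geq c\,\eps\sqrt{a/b}\,\abs{V_n}^{1/q}.$$
The constants $c$ and $C$ do not depend on $n$. The ratio of these two quantities is at least $c(1+h)^n\abs{V_n}^{1/p}\geq c\big((1+h)\beta^{1/p}\big)^n$, which tends to infinity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} S. Balakrishnan and T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. arXiv:2502.12326, 2025.

\bibitem{Berman} R. J. Berman. Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport. \emph{Found. Comput. Math.} 21 (2021), 1099--1140.

\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976), 366--389.

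\bibitem{Brenier} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{Caff92} L. A. Caffarelli. The regularity of mappings with a convex potential. \emph{J. Amer. Math. Soc.} 5 (1992), 99--104.

\bibitem{Caff96} L. A. Caffarelli. Boundary regularity of maps with convex potentials, II. \emph{Ann. of Math.} 144 (1996), 453--496.

\bibitem{CDK} F.-U. Caja-Lopez, M. G. Delgadino and J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance. arXiv:2605.24232, 2026.

\bibitem{CFM} S. Conti, D. Faraco and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. \emph{Arch. Ration. Mech. Anal.} 175 (2005), 287--300.

\bibitem{DFS} G. De Philippis, A. Figalli and O. Savin. A note on interior $W^{2,1+\varepsilon}$ estimates for the Monge--Amp\`ere equation. \emph{Math. Ann.} 357 (2013), 11--22.

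\bibitem{DM} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172 (2023), 3321--3357.

\bibitem{ELR} G. Ewald, D. G. Larman and C. A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika} 17 (1970), 1--20.

\bibitem{Gigli} N. Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54 (2011), 401--409.

\bibitem{GS} A. Gonz\'alez-Sanz and S. Sheng. Linearization of Monge--Amp\`ere equations and data science applications. Preprint, 2024.

\bibitem{LM} C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659, 2026.

\bibitem{LMe} C. Letrouit and Q. M\'erigot. Gluing methods for quantitative stability of optimal transport maps. arXiv:2411.04908, 2024.

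\bibitem{LiuLu} Liu and Lu. Sharp interior $W^{2,p}$ estimates for the Monge--Amp\`ere equation. arXiv:2612.21887, 2026.

\bibitem{Loeper} G. Loeper. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations} 22 (2005), 343--374.

\bibitem{LYYZ} X. Lu, J. Yan, B. Yu and Y. Zhou. Sharp Hessian integrability for the planar Monge--Amp\`ere equation. arXiv:2610.21956, 2026.

\bibitem{MBNW} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman. Plugin estimation of smooth optimal transport maps. \emph{Ann. Statist.} 52 (2024), 966--998.

\bibitem{McCann} R. J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997), 153--179.

\bibitem{OpenAI} OpenAI. Sharp one-third stability of Brenier maps. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem{Rockafellar} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

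\bibitem{Ruan} Y. Ruan. Sharp potential and Brenier map $W_2$-stability for log-concave sources. arXiv:2610.39272, 2026.

\bibitem{Schneider} R. Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Second edition, Cambridge University Press, 2014.

\bibitem{Urbas} J. Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.} 487 (1997), 115--124.

\bibitem{WW} S. Wang and X. Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

\bibitem{LOT} W. Wang, D. Slep\v{c}ev, S. Basu, J. A. Ozolek and G. K. Rohde. A linear optimal transportation framework for quantifying and visualizing variations in sets of images. \emph{Int. J. Comput. Vis.} 101 (2013), 254--269.

\end{thebibliography}

\end{document}
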